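# The multichain optimality equations in denumerable state semi-Markov decision problems: necessary and sufficient recurrence conditions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study semi-Markov decision models with a denumerable state space, compact action sets, continuous transition probabilities, and continuous mean transition times bounded away from zero and infinity. No assumption is made on the chain structure. We prove that the two nested optimality equations for the average costs have a bounded solution for every bounded continuous cost function if and only if the transition law satisfies three recurrence conditions. Infinitely many ergodic classes are allowed, and the minimal average costs may depend on the initial state. We also determine when the solution can be bounded linearly in the costs, and show that this is a strictly stronger property. Under the three conditions, any solution yields an optimal stationary policy, and value-iteration in the transformed model converges pointwise to a solution. For a finite state space the conditions reduce to a lower bound on certain exit probabilities.

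KEY WORDS & PHRASES: *Semi-Markov decision model, denumerable state space, average costs, multichain optimality equations, necessary and sufficient conditions, value-iteration method.*

## 1. INTRODUCTION

A system with a denumerable state space $I$ is observed at decision epochs $n=0,1,\ldots$. An action $a\in A(i)$ taken in state $i$ has expected cost $c(i,a)$ and expected duration $\tau(i,a)$, and leads to state $j$ with probability $p_{ij}(a)$. Our standing assumptions are those of Federgruen and Tijms [9].

A1. Each $A(i)$ is a non-empty compact metric space on which $\tau(i,a)$ and all $p_{ij}(a)$ are continuous.

A2. There are numbers $\tau_0,\tau_1$ with $0<\tau_0\le\tau(i,a)\le\tau_1<\infty$ for all $i,a$.

A *cost function* is a bounded function $c(i,a)$ that is continuous in $a$. We write $X_n$ and $a_n$ for the state and action at epoch $n$. Policies and stopping times may use the history and independent lotteries, including one drawn at the start. An element $f$ of $F=\prod_i A(i)$ is identified with a stationary policy, whose transition matrix is $P(f)$. Put
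$$P_au(i)=\sum_jp_{ij}(a)u(j),\qquad T_D=\inf\{n\ge0:X_n\in D\}.$$
Further, $\|u\|$ is the supremum norm and $\operatorname{sp}(u)=\sup u-\inf u$.

The optimality equations (cf. [7], [14]) are
$$g(i)=\min_{a\in A(i)}P_ag(i),\qquad i\in I,\tag{1.1}$$
$$v(i)=\min_{a\in A_g(i)}\{c(i,a)-g(i)\tau(i,a)+P_av(i)\},\qquad i\in I,\tag{1.2}$$
where $A_g(i)=\{a\in A(i):P_ag(i)=g(i)\}$. A *solution* always means a pair of bounded functions $(g,v)$. For constant $g$ the pair reduces to the single equation of [9]. Theorem 2.1 of [9] solves that equation under each of three conditions C1, C2 and C3, all of which forbid two disjoint closed sets in any $P(f)$. Our aim is to find all transition laws for which (1.1)–(1.2) can be solved whatever the cost function.

For $i\in C\subseteq I$, let $A_C(i)=\{a:\sum_{j\in C}p_{ij}(a)=1\}$. Draw an arc from $i$ to $j$ when $p_{ij}(a)>0$ for some $a\in A_C(i)$. A non-empty set $C$ is *communicating* if all $A_C(i)$, $i\in C$, are non-empty and this graph on $C$ is strongly connected. A union of communicating sets with a common state is communicating. Hence the maximal ones are disjoint. We call them *classes* and denote their union by $I^\circ$.

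For $i$ in a class $C$, the actions in the compact set $A^\circ(i)=A_C(i)$ are *internal*. All other actions are *external*, and $A^\circ(i)=\emptyset$ for $i\notin I^\circ$. Put $F_C=\prod_{i\in C}A^\circ(i)$. Any recurrent class of a matrix $P(f)$ is communicating, so $f$ is internal on it.

A *transfer* from $i$ consists of a policy and a stopping time $T$ such that, starting in $i$, almost surely $T<\infty$ and $X_T\in I^\circ$. Its *outcome* is the distribution of the class containing $X_T$. Let $\Lambda(i)$ be the set of all outcomes, and let $\Lambda_B(i)$ be the set of outcomes of transfers with $ET\le B$. Both sets are convex. A function $\gamma$ on the set of classes is also regarded as a function on $I^\circ$, and $\lambda\gamma$ is its mean under an outcome $\lambda$.

We consider the following conditions, in which $B$ denotes a finite number.

R1. There is a $B$ such that, for every policy and initial state, the expected total number of external actions is at most $B$.

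R2. There is a $B$ such that, for every class $C$ and every $D\subseteq C$, at least one of the following holds:

- (a) $E_i^fT_{C\setminus D}\le B$ for all $i\in C$ and all $f\in F_C$;
- (b) there is an $f\in F_C$ with $E_i^fT_D\le B$ for all $i\in C$.

R3. For every bounded function $\gamma$ on the set of classes there is a $B$ such that
$$\inf_{\lambda\in\Lambda_B(i)}\lambda\gamma=\inf_{\lambda\in\Lambda(i)}\lambda\gamma\qquad\text{for all }i\in I.$$

R3\*. There is a $B$ such that $\Lambda_B(i)$ is dense in $\Lambda(i)$, in total variation, for all $i\in I$.

Thus R2 says that a part of a class in which the system can be kept for long can also be reached quickly. Condition R3\* says that any distribution over the classes that can be attained at all can be approached in bounded mean time. By the Hahn–Banach theorem in $\ell^1$, R3\* is equivalent to R3 with $B$ independent of $\gamma$.

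We shall prove that R1–R3 are necessary and sufficient for solvability for all cost functions. With R3\* in place of R3, they are necessary and sufficient for solvability with a bound on $v$ that is linear in $c$.

Earlier sufficient conditions are of two kinds. Communication conditions, as in Bather [2], Hordijk [10] and Federgruen, Schweitzer and Tijms [8], lead to a constant $g$. The multichain results of Zijm [20], Dekker and Hordijk [5], [6] and Schäl [13] allow a non-constant $g$, but impose recurrence, continuity or operator conditions on the whole family of stationary policies. Some of these papers treat unbounded costs, which we do not. Any condition on the transition law that yields bounded solutions for all cost functions must, by our theorem, imply R1–R3. On the other hand, R1–R3 can hold without communication, without a Doeblin condition on $I$, and with unbounded deviation matrices (Example 4.3).

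Necessity has been studied for the single equation. Cavazos-Cadena [3], [4] derived the simultaneous Doeblin condition from solvability for a whole family of costs, under assumptions on the chain structure. We borrow from him the use of costs that vanish at infinity. Akian, Gaubert and Hochart [1] characterized the finite-state games in which the single equation is solvable for all perturbations of the payments. Condition R2 is a quantitative relative of their condition. For the pair (1.1)–(1.2) with finitely many states and one given cost function, Schweitzer [16] gave a criterion in terms of the gain-optimal policies and their bias vectors. Wang and Atia [18] extended it to robust models. We know of no earlier characterization of the transition laws for which the pair is solvable for all costs.

The decomposition into classes comes from the finite-state theory of Bather [2] and of Ross and Varadarajan [12]. Finding $g$ from a stopping problem over the classes is, for finite models, due to Schweitzer [15] and Ohno; see Yu and Heidt [19].

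Section 2 contains the main theorem and the optimality of the resulting policy. Section 3 deals with value-iteration. Section 4 gives more easily checked conditions and examples.

## 2. THE OPTIMALITY EQUATIONS

By Dini's theorem, $\sum_jp_{ij}(a)$ converges uniformly on $A(i)$. This has three consequences.

- For bounded $u$, $P_au(i)$ is continuous in $a$.
- If $u_n\to u$ pointwise and boundedly, then $P_au_n(i)\to P_au(i)$ uniformly in $a$.
- For any state $s$ and any $n$, there is a finite set which under every policy contains $X_0=s,X_1,\ldots,X_n$ with probability at least $1/2$.

We shall also use, for bounded $u$ and any stopping time $T$, the identity
$$E_iu(X_{T\wedge n})-u(i)=E_i\sum_{k<T\wedge n}(P_{a_k}u-u)(X_k).\tag{2.1}$$
If the summands are all at least $\eta>0$, or all at most $-\eta$, it gives $E_iT\le\operatorname{sp}(u)/\eta$.

A bounded function $u$ is *subharmonic* if $u(i)\le P_au(i)$ for all $i$ and $a\in A(i)$. Let $N(i)$ be the supremum over all policies of the expected number of external actions, starting in $i$. Taking action $a$ first and continuing nearly optimally shows that, under R1,
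$$0\le N\le B,\qquad N(i)\ge 1\{a\notin A^\circ(i)\}+P_aN(i).\tag{2.2}$$

We first prove four lemmas.

LEMMA 2.1. For a single class $C$ the following statements are equivalent.

(i) The requirement in R2 holds for $C$ with some finite $B$.

(ii) There is a finite $K\subseteq C$ such that $E_i^fT_K$ is bounded in $i\in C$ and $f\in F_C$.

If they hold, then for each $k\in C$ there is an $f\in F_C$ with $\sup_{i\in C}E_i^fT_{\{k\}}<\infty$, and every subharmonic function is constant on $C$.

PROOF. Assume (i). Fix $s\in C$ and $n>2B$. Choose a finite $K\subseteq C$ that, under every $f\in F_C$, contains $X_0=s,\ldots,X_n$ with probability at least $1/2$. For $D=C\setminus K$ we have $E_s^fT_D\ge n/2>B$. So alternative (b) fails, and (a) gives (ii).

Assume (ii) and fix $k\in C$. Choose $f\in F_C$ so that each $i\ne k$ moves with positive probability one arc closer to $k$. Since $K$ is finite, there are $m$ and $\eta>0$ such that from each state of $K$ the chain hits $k$ within $m$ steps with probability at least $\eta$. Together with (ii) and Markov's inequality, this gives a geometric bound on the tail of $T_{\{k\}}$, uniformly in the initial state.

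Now (i) follows: alternative (a) holds if $D\cap K=\emptyset$, and alternative (b) holds otherwise. Finally, for subharmonic $u$, (2.1) gives $u(i)\le u(k)$ for all $i,k\in C$. ∎

LEMMA 2.2. Under R1 and R2, for every $f\in F$ the chain $P(f)$ almost surely enters a positive recurrent class.

PROOF. For each class $C$, let $K_C$ be as in Lemma 2.1, and let $f_C\in F_C$ agree with $f$ wherever $f$ is internal. Under $f_C$ the return times to $K_C$ have bounded means, so $K_C$ is visited infinitely often.

By R1, under $f$ there are almost surely an epoch $m$ and a class $C$ such that from $m$ on the system stays in $C$ and takes only internal actions. On this event the chain can be coupled, from epoch $m$ on, with the chain of $f_C$. Hence some state of $K_C$ is visited infinitely often, and the system enters a recurrent class $R$ that meets $K_C$. On $R$ we have $f=f_C$. The return times to the finite set $R\cap K_C$ have bounded means, so $R$ is positive recurrent. ∎

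Under R1 the set $I^\circ$ is reached almost surely, so transfers exist. For bounded $\gamma$ define
$$g_\gamma(i)=\inf_{\lambda\in\Lambda(i)}\lambda\gamma .$$

LEMMA 2.3. Under R1, $g_\gamma$ is the largest subharmonic function that is at most $\gamma$ on $I^\circ$. It satisfies (1.1).

PROOF. Stopping at once gives $g_\gamma\le\gamma$ on $I^\circ$. Taking action $a$ and then a nearly optimal transfer gives $g_\gamma\le P_ag_\gamma$. By (2.1), any subharmonic $u$ with $u\le\gamma$ on $I^\circ$ satisfies $u\le g_\gamma$.

Now put $u=\min_aP_ag_\gamma$. Then $u\ge g_\gamma$, and so $u\le P_ag_\gamma\le P_au$ for all $a$. Using an internal action shows that $u\le\gamma$ on $I^\circ$. Hence $u=g_\gamma$. ∎

For a solution $(g,v)$, call $f\in F$ *minimizing* if $f(i)\in A_g(i)$ attains the minimum in (1.2) for all $i$. Put
$$\bar c_n=\sum_{k<n}c(X_k,a_k)\Big/\sum_{k<n}\tau(X_k,a_k),\qquad \delta(i,a)=c(i,a)-g(i)\tau(i,a)+P_av(i)-v(i).$$

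LEMMA 2.4. Let $(g,v)$ be a solution.

(a) Under any policy, $G=\lim g(X_n)$ exists almost surely and $E_iG\ge g(i)$. Moreover, $\liminf\bar c_n\ge G$ almost surely on the event that $a_n\in A_g(X_n)$ for all large $n$.

(b) Under a minimizing $f$, $E_iG=g(i)$ and $\bar c_n\to G$ almost surely.

(c) If $g$ is constant on a class $C$, and $c\le x\tau$ for all internal actions in $C$, then $g\le x$ on $C$.

PROOF. The sequence $g(X_n)$ is a bounded submartingale, and a martingale under a minimizing $f$. Further,
$$\sum_{k<n}\{c(X_k,a_k)-g(X_k)\tau(X_k,a_k)\}=\sum_{k<n}\delta(X_k,a_k)+v(X_0)-v(X_n)+M_n,$$
where $M_n$ is a martingale with bounded increments. Hence $M_n/n\to0$ almost surely. We have $\delta(i,a)\ge0$ for $a\in A_g(i)$, and $\delta(i,f(i))=0$ for minimizing $f$. Dividing by $\sum_{k<n}\tau(X_k,a_k)\ge n\tau_0$ gives (a) and (b). For (c), apply (a) to any policy in $F_C$. ∎

We come to the main result.

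THEOREM 2.1. Assume A1 and A2.

(a) The equations (1.1)–(1.2) have a bounded solution for every cost function if and only if R1, R2 and R3 hold.

(b) There is a finite $M$ such that every cost function admits a bounded solution with $\|v\|\le M\|c/\tau\|$ if and only if R1, R2 and R3\* hold. If these three conditions hold with the same $B$, one may take $M=2B(2B+3)\tau_1$.

PROOF OF SUFFICIENCY. Fix $c$, and put $\kappa=\|c/\tau\|$ and $b=2\kappa\tau_1$. Let $B$ serve in R1 and R2.

*Step 1. The equation within a class.* Fix a class $C$ and $\alpha>0$. The mapping
$$u\mapsto\min_{a\in A^\circ(i)}\frac{c(i,a)+P_au(i)}{1+\alpha\tau(i,a)}$$
is a contraction on the bounded functions on $C$, and it preserves the ball $\|u\|\le\kappa/\alpha$. Its fixed point $u_\alpha$ satisfies
$$u_\alpha(i)=\min_{a\in A^\circ(i)}\{c(i,a)-\alpha u_\alpha(i)\tau(i,a)+P_au_\alpha(i)\}.\tag{2.3}$$
Hence $P_au_\alpha\ge u_\alpha-b$ for all internal actions, and $P(f)u_\alpha\le u_\alpha+b$ for an $f\in F_C$ attaining the minima.

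Let $m$ be the midpoint of $\inf u_\alpha$ and $\sup u_\alpha$, and apply R2 to $D=\{i\in C:u_\alpha(i)<m\}$. In case (a), using (2.1) with this $f$ and $T_{C\setminus D}$ gives $u_\alpha+bB\ge m$. In case (b), using it with the policy of (b) and $T_D$ gives $u_\alpha-bB\le m$. In both cases $\operatorname{sp}(u_\alpha)\le2bB$.

Let $\alpha\to0$ along a sequence for which $u_\alpha-\inf u_\alpha$ converges pointwise and $\alpha\inf u_\alpha$ converges. From (2.3) we obtain a number $\gamma(C)\in[-\kappa,\kappa]$ and a function $h:C\to[0,2bB]$ with
$$h(i)=\min_{a\in A^\circ(i)}\{c(i,a)-\gamma(C)\tau(i,a)+P_ah(i)\},\qquad i\in C.\tag{2.4}$$
Do this for every class, and put $h=0$ outside $I^\circ$.

*Step 2. The first equation.* Let $g=g_\gamma$, so that $\|g\|\le\kappa$. By Lemmas 2.3 and 2.1, $g$ satisfies (1.1) and is constant on each class. In particular $A^\circ(i)\subseteq A_g(i)$. The set $J=\{i\in I^\circ:g(i)=\gamma(i)\}$ is a union of classes.

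Enlarge $B$ so that it also serves in R3 for this $\gamma$. We claim that there is a function $\theta:I\to[0,B]$ with
$$\theta=0\ \text{ on }J,\qquad \theta(i)\ge1+\min_{a\in A_g(i)}P_a\theta(i)\ \text{ for }i\notin J.\tag{2.5}$$

Put $\gamma=\kappa+1$ outside $I^\circ$. For $k\ge1$ define $W_ku=\min\{\gamma,\ 1/k+\min_aP_au\}$. Since $W_k\gamma\le\gamma$ and $W_kg\ge g$, the iterates $W_k^n\gamma$ decrease to a fixed point $w_k\ge g$. By (2.1),
$$w_k(i)\le E_i\gamma(X_T)+E_iT/k$$
for every transfer with finite mean duration. Hence R3 gives $w_k\le g+B/k$.

The functions $\theta_k=k(w_k-g)$ therefore take values in $[0,B]$, and they vanish on $J$. Let $\theta$ be their pointwise limit along a subsequence. Fix $i\notin J$. For large $k$ we have $w_k(i)<\gamma(i)$, so for some action $a(k)$,
$$\theta_k(i)=1+k(P_{a(k)}g-g)(i)+P_{a(k)}\theta_k(i).$$
The middle term lies in $[0,B]$. Thus any limit point $a$ of the $a(k)$ along the subsequence belongs to $A_g(i)$ and satisfies $\theta(i)\ge1+P_a\theta(i)$. This proves (2.5).

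*Step 3. The second equation.* Let $Su(i)$ denote the right side of (1.2) with $u$ in place of $v$. Put $L=b(1+2B)$, so that
$$|c-g\tau+P_ah-h|\le L\quad\text{for all states and actions.}\tag{2.6}$$
Define $u_-=h-LN$ and $u_+=h+L\theta$.

We have $Su_-\ge u_-$. For internal actions this follows from (2.4), $g\le\gamma$ and $P_aN\le N$. For external actions it follows from (2.6) and $P_aN\le N-1$.

We also have $Su_+\le u_+$. On $J$, use the action attaining the minimum in (2.4). Outside $J$, use (2.5) and (2.6).

Since $S$ is monotone and $u_-\le u_+$, the iterates $S^nu_+$ decrease to a fixed point $v$ between $u_-$ and $u_+$. Then $(g,v)$ is a solution, and
$$\|v\|\le2bB+LB=2B(2B+3)\tau_1\kappa.$$
Under R3\*, the number $B$ does not depend on $c$. This proves sufficiency in (a) and (b).

PROOF OF NECESSITY. Suppose that a solution exists for every cost function.

*Step 4. Condition R1.* Let $Z(i)$ be the closure of the set of actions $f(i)$, where $f$ ranges over those elements of $F$ for which $i$ is recurrent under $P(f)$. Then $Z(i)\subseteq A^\circ(i)$. Let $\mathcal D$ consist of the cost functions $d\ge0$ such that

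- $d(i,a)=0$ for $a\in Z(i)$;
- for each $\eta>0$, only finitely many $i$ have $\max_ad(i,a)>\eta$.

Take $d\in\mathcal D$, a solution $(g,v)$ for $c=-d$, and a minimizing $f$. Under $f$, each transient state is visited finitely often, and $d(i,f(i))=0$ at each recurrent state. So $d(X_n,a_n)\to0$ almost surely, and Lemma 2.4(b) gives $g=0$. Hence $A_g(i)=A(i)$ and $d\le P_av-v$ for all actions. By (2.1),
$$q(d):=\sup_{i,\pi}E_i^\pi\sum_{n\ge0}d(X_n,a_n)\le\operatorname{sp}(v)<\infty.$$

The function $q$ is bounded on $\{d\in\mathcal D:d\le1\}$. Otherwise we could choose $d_k$ in this set with $q(d_k)\ge4^k$, and $\sum_k2^{-k}d_k$ would be an element of $\mathcal D$ with infinite $q$.

Now enumerate $I$. Put $d_k(i,a)=\min\{1,k\operatorname{dist}(a,Z(i))\}$ at the first $k$ states, the distance to the empty set being infinite, and put $d_k=0$ elsewhere. These functions increase to $1\{a\notin Z(i)\}$. By monotone convergence,
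$$N_0(i)=\sup_\pi E_i^\pi\#\{n:a_n\notin Z(X_n)\}$$
is bounded. As in (2.2),
$$N_0(i)\ge1\{a\notin Z(i)\}+P_aN_0(i).\tag{2.7}$$

Next observe that
$$u(j)=u(i)\quad\text{if $u$ is subharmonic and $p_{ij}(a)>0$ for some $a\in Z(i)$.}\tag{2.8}$$
Indeed, by continuity of $p_{ij}$, the states $i$ and $j$ then lie in one recurrent class of some $P(f)$. The bounded submartingale $u(X_n)$ converges while both states are visited infinitely often.

Fix a class $C$ and let $C'=\{i\in C:N_0(i)<\inf_CN_0+1\}$. By (2.7), every internal action at a state $i\in C'$ belongs to $Z(i)$. By (2.8) with $u=-N_0$, every arc from $C'$ ends in $C'$. Strong connectedness gives $C'=C$.

Thus $Z=A^\circ$ and $N=N_0$, which proves R1. It also follows from (2.8) that every subharmonic function is constant on each class. This applies to $-N$ and to the component $g$ of any solution.

*Step 5. Separating the classes.* We claim that for every cost function $c_0$ with $|c_0|\le\tau$ there are numbers $g_C$ and one bounded function $v$ on $I$ such that, for every class $C$,
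$$v(i)=\min_{a\in A^\circ(i)}\{c_0(i,a)-g_C\tau(i,a)+P_av(i)\},\qquad i\in C.\tag{2.9}$$

Let $(g,v)$ be a solution for $c(i,a)=c_0(i,a)-3N(i)\tau(i,a)$. By Lemma 2.4(c), $g\le-3N+1$ on $I^\circ$.

Under a minimizing policy, the bounded supermartingale $N(X_n)$ has a limit $N_\infty$, and $G=\lim\bar c_n\ge-3N_\infty-1$. Taking expectations gives $g\ge-3N-1$ on all of $I$.

For an external action $a$ at $i\in I^\circ$, we therefore obtain from (2.2)
$$P_ag(i)\ge-3P_aN(i)-1\ge-3N(i)+2>g(i).$$
So $A_g(i)=A^\circ(i)$ on $I^\circ$. Now (1.2) is (2.9), with $g_C$ the value of $g+3N$ on $C$.

*Step 6. Condition R2.* First consider one class $C$ and fix $s\in C$. Choose finite sets $K_1\subseteq K_2\subseteq\cdots$ with union $C$ such that, under every $f\in F_C$, the set $K_n$ contains $X_0=s,\ldots,X_{n^2}$ with probability at least $1/2$. Put
$$c_0(i,a)=\frac{\tau(i,a)}{\min\{n:i\in K_n\}}\quad\text{for }i\in C,$$
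and $c_0=0$ elsewhere. Under any $f\in F_C$, the expected total of these costs from $s$ is at least $n\tau_0/2$ for every $n$. So it is infinite.

If $g_C\le0$ in (2.9), a policy attaining the minima would have expected total cost at most $\operatorname{sp}(v)$. Hence $g_C>0$. Choose $n$ with $1/n\le g_C/2$. On $C\setminus K_n$, (2.9) gives $P_av-v\ge g_C\tau_0/2$ for all internal actions. By (2.1), statement (ii) of Lemma 2.1 holds. Thus each class satisfies R2 with a constant of its own.

Suppose there is no common constant. Then there are distinct classes $C_n$ and sets $D_n\subseteq C_n$ for which both alternatives fail with $B=n$. Put $c_0=\tau$ on $\bigcup_n(C_n\setminus D_n)$ and $c_0=0$ elsewhere, and apply (2.9).

- If $g_{C_n}\ge1/2$, then $P_av-v\ge\tau_0/2$ on $D_n$ for all internal actions. So (a) holds with $B=2\operatorname{sp}(v)/\tau_0$.
- If $g_{C_n}<1/2$, then $P_av-v\le-\tau_0/2$ on $C_n\setminus D_n$ for the actions attaining the minima. So (b) holds with the same $B$.

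For $n>2\operatorname{sp}(v)/\tau_0$ this is a contradiction, and R2 is proved.

*Step 7. Conditions R3 and R3\*.* Let $\phi$ be a bounded function on $I$ that is constant on each class. Take a solution $(g,v)$ for $c=\phi\tau$ and a minimizing $f$. Put $J=\{i\in I^\circ:g(i)=\phi(i)\}$. We show that
$$g=g_\phi,\quad\text{and $(f,T_J)$ is a transfer attaining }g_\phi.\tag{2.10}$$

Lemmas 2.4(c) and 2.3 give $g\le g_\phi$. By R1, under $f$ the system eventually stays in one class. Then $\bar c_n$ tends to the value of $\phi$ on that class, and Lemma 2.4(b) shows that the class lies in $J$. Hence $T_J<\infty$ almost surely, and
$$g(i)=E_i^fg(X_{T_J})=E_i^f\phi(X_{T_J})\ge g_\phi(i).$$
This proves (2.10).

Now let $\gamma$ be given. By scaling we may assume $\|\gamma\|\le1$. Apply (2.10) to $\gamma$, extended by zero outside $I^\circ$. This gives $g=g_\gamma$, a set $J$ and a policy $f$.

Put $\phi'=g+1_{I\setminus J}$. Let $(g',v')$ be a solution for $c=\phi'\tau$, with minimizing policy $f'$. Lemma 2.3 gives $g_{\phi'}\ge g$, and the transfer $(f,T_J)$ gives $g_{\phi'}\le g$. So (2.10) yields $g'=g$. Consequently
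$$P(f')g=g,\qquad v'(i)=\tau(i,f'(i))\,1_{I\setminus J}(i)+P(f')v'(i).$$
By (2.1),
$$E_i^{f'}T_J\le\operatorname{sp}(v')/\tau_0,\qquad E_i^{f'}\gamma(X_{T_J})=E_i^{f'}g(X_{T_J})=g_\gamma(i).$$
This proves R3.

In the situation of part (b), we may choose $v'$ with $\|v'\|\le M\|\phi'\|\le2M$. Then $B=4M/\tau_0$ serves for every $\gamma$, and R3\* holds. ∎

The next theorem shows that a solution settles the decision problem.

THEOREM 2.2. Assume R1 and R2. Let $(g,v)$ be a solution and let $f$ be minimizing.

(a) For all $i$ and all policies $\pi$,
$$E_i^\pi\liminf_n\bar c_n\ \ge\ g(i)\ =\ E_i^f\lim_n\bar c_n.$$
In particular, $g$ is unique.

(b) The numbers
$$E_i^\pi\sum_{k<n}\{c(X_k,a_k)-g(X_k)\tau(X_k,a_k)\}$$
are bounded from below uniformly in $i$, $n$ and $\pi$. For $\pi=f$ their absolute value is at most $\operatorname{sp}(v)$.

(c) If no matrix $P(f')$, $f'\in F$, has two disjoint closed sets, then $g$ is constant and $v$ is unique up to an additive constant.

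PROOF. By Lemma 2.1, $g$ is constant on each class, so internal actions belong to $A_g$. Part (a) now follows from R1 and Lemma 2.4.

Put $u=v-\|\delta\|N$. Since $\delta\ge0$ for internal actions, (2.2) gives
$$u(i)\le c(i,a)-g(i)\tau(i,a)+P_au(i)\qquad\text{for all $i$ and }a\in A(i).\tag{2.11}$$
Part (b) follows from (2.11), (1.2) and (2.1).

Under the hypothesis of (c) there is only one class, and the system eventually stays in it. By Lemma 2.4(b), $g$ is constant. Let $(g,v')$ be a second solution, with minimizing policy $f'$, and put $d=v-v'$. Then
$$P(f)d\le d\le P(f')d.$$
Let $R$ and $R'$ be the unique recurrent classes of $P(f)$ and $P(f')$. By Lemma 2.2 they are entered almost surely, so $d=\inf d$ on $R$ and $d=\sup d$ on $R'$. These two sets intersect, since otherwise a policy equal to $f$ on $R$ and to $f'$ on $R'$ would have two disjoint closed sets. Hence $d$ is constant. ∎

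REMARK 2.1. For constant $g$, part (b) implies that $f$ is average cost optimal in the strong sense of [9]. For $\tau\equiv1$ and arbitrary $g$, it implies that the expected $n$-step costs of $f$ exceed those of any other policy by at most a constant, because $E_i^\pi g(X_k)\ge g(i)=E_i^fg(X_k)$.

Each of the conditions C1, C2 and C3 of [9] gives solvability for all cost functions, and therefore implies R1–R3. Each also implies the hypothesis of (c). So the models covered by Theorem 2.1 of [9] are a special case of those covered here, with the same uniqueness statement.

## 3. THE VALUE-ITERATION METHOD

We use the data-transformation of Schweitzer [14]. With $\tau_*=\tau_0/2$, put
$$\hat c=c/\tau,\qquad \hat P_au(i)=u(i)+\frac{\tau_*}{\tau(i,a)}\{P_au(i)-u(i)\}.$$
This leaves (1.1) and the sets $A_g(i)$ unchanged. Equation (1.2) holds for $v=\tau_*w$ if and only if $w=\hat Sw$, where
$$\hat Sw(i)=\min_{a\in A_g(i)}\{\hat c(i,a)-g(i)+\hat P_aw(i)\}.$$
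Starting from any bounded $v_0$, define
$$v_{n+1}=\hat Tv_n,\qquad \hat Tu(i)=\min_{a\in A(i)}\{\hat c(i,a)+\hat P_au(i)\}.$$
Both $\hat S$ and $\hat T$ are monotone and commute with the addition of constants.

The convergence argument below adapts that of Hordijk, Schweitzer and Tijms [11] to several recurrent classes. For finite state and action sets, convergence is due to Schweitzer and Federgruen [17].

THEOREM 3.1. Conditions R1–R3 hold if and only if for every cost function there is a function $g$ with
$$\sup_n\|v_n-ng\|<\infty.\tag{3.1}$$
In that case $v_n-ng$ converges pointwise to a function $w$, and $(g,\tau_*w)$ is a solution to (1.1)–(1.2).

PROOF. Assume R1–R3. Take a solution $(g,v)$, and let $u$ be as in (2.11). Using a minimizing policy for the first inequality below, and (1.1) and (2.11) for the second, we find
$$\hat T(ng+v/\tau_*)\le(n+1)g+v/\tau_*,\qquad \hat T(ng+u/\tau_*)\ge(n+1)g+u/\tau_*.$$
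Induction on $n$ gives (3.1).

Conversely, suppose (3.1) holds for a given cost function. Then $g$ is bounded, and the functions $e_n=v_n-ng$ satisfy
$$e_{n+1}(i)=\min_{a\in A(i)}\{\hat c(i,a)-g(i)+n(\hat P_ag-g)(i)+\hat P_ae_n(i)\}.\tag{3.2}$$
Dividing by $n$ and letting $n\to\infty$ gives (1.1). Restricting the minimum to $A_g(i)$ gives $e_{n+1}\le\hat Se_n$.

Put $w=\liminf e_n$. For fixed $i$, choose a subsequence along which $e_{n+1}(i)\to w(i)$ and the minimizing actions in (3.2) converge to some $a$. At these actions, the term $n(\hat P_ag-g)(i)$ is non-negative and bounded. So the limiting action lies in $A_g(i)$. Replace $e_n$ on the right side by $\inf_{k\ge m}e_k$, and let first $n$ and then $m$ tend to infinity. This gives
$$w\ge\hat Sw.\tag{3.3}$$

The sequence $\hat S^nw$ is therefore non-increasing. It is bounded from below, since
$$\hat S^nw\ge\hat S^ne_0-\|w-e_0\|\ge e_n-\|w-e_0\|.$$
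Its limit is a fixed point of $\hat S$, so (1.1)–(1.2) have a solution. If this is so for every cost function, Theorem 2.1 gives R1–R3.

It remains to prove convergence. Let $f$ attain the minima in $\hat Sw$, and put $d_n=e_n-w$. By (3.2) and (3.3),
$$d_{n+1}\le\hat P(f)d_n,\qquad \liminf_n d_n=0.$$
The chain $\hat P(f)$ arises from $P(f)$ by inserting geometric delays with bounded means, and its diagonal elements are at least $1/2$. By Lemma 2.2 it almost surely enters an aperiodic positive recurrent class.

Let $R$ be such a class, with stationary distribution $\mu$. The numbers $\mu d_n$ decrease to a limit $m$. For $j\in R$,
$$d_{n+k}(j)\le\hat P(f)^kd_n(j)\to\mu d_n\qquad(k\to\infty),$$
so $\limsup d_n(j)\le m$. Fix $j\in R$ and apply Fatou's lemma along a subsequence with $d_n(j)\to0$. This yields $m\le(1-\mu_j)m$, whence $m\le0$. Thus $d_n\to0$ on $R$.

The bounded function $\bar d=\limsup d_n$ satisfies $0\le\bar d\le\hat P(f)\bar d$ and vanishes on the recurrent states. Stopping at the first recurrent state gives $\bar d=0$. Hence $e_n\to w$ pointwise. Finally, $e_{n+1}\le\hat Se_n$ and (3.3) give $w=\hat Sw$. ∎

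## 4. SPECIAL CASES AND EXAMPLES

The following criterion avoids the sets $\Lambda(i)$.

COROLLARY 4.1. Assume R1. Suppose there is a finite $H$ such that each class $C$ has a finite subset $K_C$ with the following properties.

(i) $K_C$ contains every state of $C$ at which an external action is available.

(ii) $E_i^fT_{K_C}\le H$ for all $i\in C$ and $f\in F_C$.

(iii) For each $k\in K_C$ there is an $f\in F_C$ with $E_i^fT_{\{k\}}\le H$ for all $i\in C$.

Then R2 and R3\* hold.

PROOF. In R2, alternative (a) holds when $D\cap K_C=\emptyset$, and (b) holds otherwise. Hence $N$ is constant on each class. The continuous function $a\mapsto N(i)-P_aN(i)$ is zero for internal actions and at least one for external actions. So the external actions at each state form a compact set.

Given $\gamma$, put $g=g_\gamma$ and $J=\{i\in I^\circ:g(i)=\gamma(i)\}$. We claim that every class $C$ outside $J$ has a state $k$ with an external action in $A_g(k)$. Otherwise, by (i) and compactness, $P_ag-g$ would be bounded away from zero over all external actions in $C$. Then, for small $\eta>0$, the function $g+\eta1_C$ would be subharmonic and at most $\gamma$ on $I^\circ$, contrary to Lemma 2.3.

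Now use the following policy until $J$ is reached. Outside $I^\circ$, take an action in $A_g$. In a class outside $J$, move to $k$ as in (iii) and take the external action just found. Each such stage has mean length at most $H+1$ and contains exactly one external action. So $E_iT_J\le(H+1)B$, with $B$ as in R1. Only actions in $A_g$ are used, so $E_i\gamma(X_{T_J})=g(i)$. The bound does not depend on $\gamma$, which proves R3\*. ∎

COROLLARY 4.2. Let $I$ be finite. Then (1.1)–(1.2) have a solution for every cost function if and only if there is an $\eta>0$ such that, for every class $C$, every external action at a state of $C$ leaves $C$ with probability at least $\eta$. In that case R3\* also holds.

PROOF. Under R1 and R2, $N$ is constant on $C$. For an external action at $i\in C$, (2.2) gives
$$1\le N(i)-P_aN(i)\le B\sum_{j\notin C}p_{ij}(a).$$
This proves necessity.

For sufficiency, note that (i)–(iii) of Corollary 4.1 hold with $K_C=C$, by Lemma 2.1. So it is enough to verify R1. By assumption, the external actions at each state form a compact set. Call the classes and the singletons outside $I^\circ$ *blocks*.

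Any non-empty family of blocks, with union $U$, contains a block all of whose external actions leave $U$ with positive probability. Suppose not. Choose in each block of the family an external action that stays in $U$, and draw arcs to the blocks which this action can reach. The union of a closed strongly connected component of this graph is a communicating set, and hence a single class. The action chosen in that class is then internal, a contradiction.

Removing such blocks one at a time, we obtain an ordering $U_1,\ldots,U_m$ of the blocks. In this ordering, every external action in $U_k$ enters $U_1\cup\cdots\cup U_{k-1}$ with positive probability. By compactness these probabilities are at least some $\rho\in(0,1]$.

Put $\psi=1-(\rho/2)^k$ on $U_k$. Then $P_a\psi=\psi$ for internal actions. For an external action in $U_k$,
$$P_a\psi\le1-\rho(\rho/2)^{k-1}=\psi-(\rho/2)^k.$$
By (2.1), R1 holds with $B=(2/\rho)^m$. ∎

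In the examples $\tau\equiv1$. Any probability not mentioned is assigned to staying in the current state.

EXAMPLE 4.1. *None of R1, R2 and R3 follows from the other two.*

(a) State 2 is absorbing, and action $a\in[0,1]$ leads from state 1 to state 2 with probability $a$. Then R2 and R3\* hold, and R1 fails.

(b) For $n\ge1$, states $x_n$ and $y_n$ have a single action, which leads to the other state with probability $1/n$. Then R1 and R3\* hold, and R2 fails.

(c) State $z$ is absorbing. For $n\ge1$, state $x_n$ leads to $y_n$ with probability $1/n$, and in $y_n$ one chooses between moving to $x_n$ and moving to $z$. Then R1 and R2 hold with $B=1$. Condition R3 fails for the function $\gamma$ that is zero at $z$ and one elsewhere.

EXAMPLE 4.2. *Solvability for all costs does not imply a linear bound.* Let $z_1,z_2,z_3$ be absorbing states, and let $Q$ be a closed disc in the simplex of distributions on them. Choose pairwise disjoint, relatively open sets $O_n\subset Q$, $n\ge1$, each containing a boundary point of $Q$.

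In state $x_n$ one may either wait, which leads to $y_n$ with probability $1/n$, or jump according to any $q\in Q\setminus O_n$. In state $y_n$ one may either move to $x_n$ or jump according to any $q\in Q$. The classes are the pairs $\{x_n,y_n\}$ and the three absorbing states. Conditions R1 and R2 hold with $B=1$.

For given $\gamma$, the linear function $q\mapsto q\gamma$ is either constant on $Q$ or has a unique minimizer there. So for all $n$ with at most one exception, $g_\gamma$ is attained from $x_n$ within one step. For an exceptional $n$, mean time $n+1$ suffices. From all other states one step suffices. Thus R3 holds.

Now fix $n$. Choose $\gamma$ such that the unique minimizer lies in $O_n$ and the value on $\{x_n,y_n\}$ exceeds all $\gamma(z_l)$. A transfer from $x_n$ can approach $g_\gamma(x_n)$ only if it visits $y_n$ with probability close to one. That probability is at most $ET/n$. So the constant in R3 is at least $n$ for this $\gamma$, and R3\* fails.

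EXAMPLE 4.3. *The order $B^2$ in Theorem 2.1(b) cannot be lowered.* Take $m\ge2$ pairs $\{x_k,y_k\}$. At each state, one action switches to the other state of the pair with probability $1/m$. In addition, from either state of pair $k$ one may jump to any $x_l$ with $l>k$. Conditions R1, R2 and R3\* hold with $B=m$.

Let the switching action cost $-1$ in $x_k$ and $+1$ in $y_k$, and let jumps be free. By Lemma 2.4(b), any solution has $g=0$. Then (1.2) gives
$$v(x_k)\le v(y_k)-m,\qquad v(y_k)\le v(x_{k+1}).$$
Hence $\operatorname{sp}(v)\ge m^2$.

Finally, modify this model by letting the switching probability be chosen freely in $[0,1/m]$, and take infinitely many disjoint copies. Corollary 4.1 still applies, so the optimality equations are solvable for every cost function. Yet the model is not communicating, no $P(f)$ satisfies Doeblin's condition, and the deviation matrices are unbounded as the switching probabilities tend to zero.
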